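# Near-Minimax Steady-State Classifier Design Given Lower Bounds on the Transition Probabilities of a Regulatory Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathway knowledge describes part of the dynamics of a gene regulatory network, while training data are drawn from its steady state. This paper determines how to combine the two when the network is a fully observed finite Markov chain and the knowledge is an entrywise lower bound $M$ on its transition matrix. We require only that $M$ have spectral radius below one, and assume neither reversibility nor rapid mixing. For two equiprobable phenotypes sharing the bound $M$, and $n$ independent observations from each, we identify the minimax excess classification error for every $M$ and $n$, up to a factor doubly logarithmic in the reciprocal of that error. Within this factor it is attained by a plug-in classifier that propagates the histogram through the known dynamics and is computed by convex programming. The same holds for $\ell_1$ estimation of the steady state. The doubly logarithmic factor is sharp: on some networks, every estimator linear in the histogram loses it. We also show that, up to constant rescalings and a factor $1/\delta$, the sample size needed for excess error $\delta$ is determined by the number of initial states that the known dynamics keep distinguishable for a time proportional to $\delta$.

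**Keywords:** steady-state classifier, uncertainty class, prior knowledge, minimax excess error, excessive measure, sample complexity

## 1. Introduction

A binary network on $N$ genes has $2^N$ states, far more than any sample of expression profiles can cover. Shahrokh Esfahani, Knight, Zollanvari, Yoon and Dougherty [1] proposed to compensate with pathway knowledge. Pathways define an uncertainty class of networks [2], and hence an uncertainty class of steady-state distributions. Their regularized maximum-likelihood (RML) classifier shrinks the histogram toward the average of that class. If a prior distribution on the class is available, the optimal classifier is known [3]. Without one, which is the situation in [1], two questions remain. How much is partial knowledge of the dynamics worth, and which classifier realizes that worth?

We answer both when the knowledge consists of lower bounds on transition probabilities. The pathways account for part of each transition, and unmodeled mechanisms may send the remaining probability anywhere. This is the $\varepsilon$-contamination model imposed on the dynamics, with a contamination level that can depend on the state. Slight contamination can redistribute the mass among slowly communicating attractors, so the class average may be a poor guess even when the dynamics are known accurately. Our classifier instead runs the known dynamics from the training points. The main theorem states that, for two equiprobable phenotypes sharing the lower bounds, no rule improves on its worst-case excess error by more than a doubly logarithmic factor.

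Applying a Markov kernel to an empirical distribution is an established device, called look-ahead estimation [4, 5] or data-based initialization. The closest earlier result is due to Koehler, Lee and Vuong [6]; see also [7]. They consider reversible chains with $k$ slow eigenvalues and a warm-start property. They show that $\tilde O(k/\delta^2)$ stationary samples give total variation error $\delta$ with high probability, even when the chain is perturbed. Their lower bound comes from one particular model, with $k$ disjoint components. Our results concern expected error on finite spaces, need none of these structural assumptions, and give a lower bound for each individual network. Gaitonde and Mossel [8] study recovery of a stationary distribution from a corrupted transition matrix under a spectral gap assumption.

General minimax theory for convex classes gives exact rates for $L_2$ estimation of bounded densities [9], and bounds that match up to polynomial factors for decision problems [10]. The classical theorems on near-optimality of linear estimators [11, 12] require quadratic structure in the parameter set. Here that role is played by a fact from potential theory: the minimum of two excessive measures is excessive [13]. The proofs also borrow kernel splitting from Nummelin [14], greedy code construction from Feinstein [15], the link between coding and output approximation from Han and Verdú [16], and the hypercube method from Assouad [17].

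Section 2 defines the model and the classifier, and Section 3 states the minimax theorems. Section 4 treats the choice of the propagation time, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

The states are $1,\dots,b$, with $b\ge2$. Measures are row vectors, functions are column vectors, and $\mathbf 1$ is the all-one column. We write $\|\mu\|$ for the $\ell_1$ norm, $A_x$ for row $x$ of a matrix $A$, and $\|A\|=\max_x\|A_x\|$. Thus $\|\mu A\|\le\|\mu\|\|A\|$. Inequalities, absolute values, positive parts and minima $\wedge$ are entrywise. The letters $c$ and $C$ denote positive universal constants. No constant has been optimized.

## 2. Propagated histograms

### 2.1. The uncertainty class

Throughout, $M$ is a nonnegative $b\times b$ matrix with row sums at most one and spectral radius less than one. The last condition says that no closed set of states has perfectly known dynamics. The uncertainty class is the set of probability vectors

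$$
\Pi=\{\pi:\ \pi P=\pi\text{ for some stochastic matrix }P\ge M\}.
$$

Define

$$
h=(I-M)^{-1}\mathbf 1,\qquad L=I-(I-M)\operatorname{diag}(h),\qquad K_s=(I-sL)^{-1}. \tag{1}
$$

Here $h(x)$ is the expected time from $x$ to the first unexplained transition. Call a vector $\mu\ge0$ *$s$-excessive* if $\mu(I-sL)\ge0$.

**Lemma 1 (Structure of the Class).** *Let $0<s\le1$.*

*(a) $L$ is a Markov generator, $K_s$ is stochastic, and $\Pi=\{\nu K_1:\nu\text{ a probability vector}\}$.*

*(b) Every $\pi\in\Pi$ is $s$-excessive and satisfies $\|\pi L\|\le2$ and $\pi\ge(1-s)\pi K_s$.*

*(c) The rows of $K_s$ are $s$-excessive. So are nonnegative combinations and minima of $s$-excessive vectors. Every $s$-excessive $\mu$ satisfies $\|\mu(I-L)\|\le2\|\mu\|/s$.*

*Proof.* See Appendix A. □

The kernel $K_s$ runs the known dynamics, reweighted by $h$, for an exponential time with mean $s$. For example, let $M=(1-\gamma)P_0$, where $P_0$ is a nominal network and $0<\gamma<1$. Then $L=\frac{1-\gamma}{\gamma}(P_0-I)$ and

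$$
K_s=\sum_{i\ge0}p_s(1-p_s)^iP_0^{\,i},\qquad p_s=\frac{\gamma}{\gamma+s(1-\gamma)}\le\frac\gamma s. \tag{2}
$$

In this case $K_s$ takes $s(1-\gamma)/\gamma$ nominal steps on average.

### 2.2. The classifier

Let $u$ be the normalized histogram of $n$ independent draws from $\pi$. Choose $s\in(0,1]$ and a real matrix $A$ with $\|K_s-A\|\le3/4$. The *propagated histogram* is the solution of

$$
\hat\pi=\hat\pi K_s+(u-\hat\pi)A. \tag{3}
$$

Equation (3) asks for stationarity under the known dynamics, up to a correction from the data. The matrix $A$ is a coarse version of $K_s$, chosen to transmit little sampling noise.

**Lemma 2 (Propagated Histogram).** *Equation (3) has a unique solution, which is linear in $u$. For every probability vector $\pi$ and every vector $v$,*

$$
\mathbb E\|\hat\pi-\pi\|\le4s\|\pi L\|+\frac4{\sqrt n}\sum_z\Big(\sum_x\pi(x)\big(A(x,z)-v(z)\big)^2\Big)^{1/2}. \tag{4}
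$$

*Proof.* See Appendix A. □

Given class probabilities $c_0,c_1$ and estimates $\hat\pi^0,\hat\pi^1$, the plug-in classifier $\psi$ assigns label 1 to $z$ when $c_1\hat\pi^1(z)\ge c_0\hat\pi^0(z)$. A wrong label at $z$ costs $|c_1\pi^1(z)-c_0\pi^0(z)|$. Hence the true error satisfies

$$
\epsilon(\psi)-\epsilon_{\rm Bayes}\le c_0\|\hat\pi^0-\pi^0\|+c_1\|\hat\pi^1-\pi^1\|, \tag{5}
$$

whether or not the estimates are probability vectors.

Three special cases show the range of the model.

1. If $M=0$, then $\Pi$ is the whole simplex and $K_s=I$. Taking $A=K_s$ gives the histogram rule.
2. If $M=(1-\varepsilon)\mathbf 1\bar\pi$, then $\Pi$ is the $\varepsilon$-contamination neighborhood of $\bar\pi$. Taking $A=K_s$ gives a convex combination of $u$ and $\bar\pi$, which is the RML estimate of [1]. Thus RML is the propagated histogram of a network without memory.
3. If $M(x,x-1)=1$ for $x\ge2$ and all other entries vanish, then $\Pi$ is the class of nonincreasing distributions.

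## 3. The minimax excess error

Assume $c_0=c_1=1/2$ and stratified sampling, with $n$ independent points from each class. Define

$$
R_n=\inf_{\psi}\sup_{\pi^0,\pi^1\in\Pi}\mathbb E\big[\epsilon(\psi)-\epsilon_{\rm Bayes}\big],\qquad
R_n^{\rm est}=\inf_{\hat\pi}\sup_{\pi\in\Pi}\mathbb E\|\hat\pi-\pi\|.
$$

The infima range over all rules, which may be randomized and may depend on $M$. Let $R_n^{\rm lin}$ be the second quantity restricted to estimators $\hat\pi=uW$ with a fixed matrix $W$. Since $u\mathbf 1=1$, these include all affine estimators. By (5), $R_n\le R_n^{\rm est}\le R_n^{\rm lin}$.

For $\pi\in\Pi$, call a pair of nonnegative vectors $(\lambda,\sigma)$ *admissible* if

$$
\sum_z\Big(\pi(x)K_s(x,z)-\pi(x)\pi(z)-\lambda(x)\sigma(z)\Big)_+\le\frac{\pi(x)}8\quad\text{for every }x. \tag{6}
$$

Define the *effective number of states* by

$$
D(s)=\sup_{\pi\in\Pi}\ \inf\big\{\|\lambda\|\|\sigma\|:(\lambda,\sigma)\text{ admissible}\big\}.
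$$

It measures the dependence between a steady-state draw and its successor under $K_s$. Its logarithm is a variant of smooth max-information [18]. The quantity $D(s)$ is of order $b$ when $K_s=I$, and vanishes when all rows of $K_s$ are close to all members of $\Pi$.

Let $\rho_n$ be the smallest $s\in\{1/2,1/4,1/8,\dots\}$ satisfying

$$
D(s)\le ns^2,
$$

and put $\rho_n=1$ if there is none. Appendix A shows that this is well defined. For $0<\rho\le1$, put $\ell(\rho)=2+\log_2\log_2(4/\rho)$.

**Theorem 1 (Minimax Excess Error).** *For every $M$ as in Section 2.1 and every $n\ge1$,*

$$
2^{-22}\,\frac{\rho_n}{\ell(\rho_n)}\ \le\ R_n\ \le\ R_n^{\rm est}\ \le\ R_n^{\rm lin}\ \le\ 17\rho_n. \tag{7}
$$

*The upper bound is achieved by a propagated histogram, or by the ordinary histogram if $\rho_n=1$. Moreover, for every $s\in(0,1/2]$,*

$$
D(s)>ns^2\quad\Longrightarrow\quad R_n\ge2^{-21}s/\ell(2s). \tag{8}
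$$

*Proof.* See Appendices B and C. □

The lower bound is the main difficulty. Rows of $K_s$ are natural perturbations of a steady state, but a small, sharp peak in a row can reveal the whole perturbation. Lemma 1(c) lets us remove such peaks without leaving the class. The range of heights that one construction can hide grows by repeated squaring, which produces the factor $\ell$. This factor cannot be improved.

**Theorem 2 (Sharpness).** *There is a sequence of pairs $(M,n)$, each with $M=(1-\gamma)P_0$ for a stochastic matrix $P_0$, along which $\rho_n\to0$ and*

$$
R_n^{\rm lin}\ge c\,\ell(\rho_n)\,R_n^{\rm est}.
$$

*In particular, $R_n\le C\rho_n/\ell(\rho_n)$ along this sequence.*

*Proof.* See Appendix D. □

A simpler quantity gives slightly less precise information. Let $m(s)$ be the largest $m$ for which there are states $x_1,\dots,x_m$ and disjoint sets $S_1,\dots,S_m$ with $K_s(x_i,S_i)\ge2/3$. This is the number of initial states that can still be told apart after time $s$.

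**Theorem 3 (Sample Complexity).** *Let $0<s\le1$.*

*(a) There is $\sigma\ge0$ with $\|\sigma\|=3m(s)$ such that the matrix $A(x,z)=K_s(x,z)\wedge\sigma(z)$ satisfies $\|K_s-A\|\le3/4$. With this $A$, for every probability vector $\pi$, in $\Pi$ or not,*

$$
\mathbb E\|\hat\pi-\pi\|\le4s\|\pi L\|+7\sqrt{m(s)/n}.
$$

*(b) For every probability vector $\pi$ and every integer $j\ge1$,*

$$
\mathbb E\|uK_s^{\,j}-\pi\|\le js\|\pi L\|+2(3/4)^j+7\sqrt{m(s)/n}.
$$

*(c) For $0<\delta\le1/100$, the least $n$ with $R_n\le\delta$, denoted $n(\delta)$, satisfies*

$$
\frac{m(100\delta)-1}{384\,\delta}\ \le\ n(\delta)\ \le\ \Big\lceil\frac{196\,m(\delta/16)}{\delta^2}\Big\rceil .
$$

*Proof.* See Appendix E. □

In parts (a) and (b), incorrect prior knowledge enters only through the residual $\|\pi L\|$. The estimate in (b) can be sampled simply by simulating the known dynamics from a random training point.

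The phenotypes may also have different bounds $M^y$, class probabilities $c_y$ and sample sizes $n_y$. Theorem 1 then applies to each class-conditional estimate, and (5) bounds the expected excess error by $17\sum_yc_y\rho_{n_y}(M^y)$. We do not claim a matching classification lower bound in that case, since the two uncertainty classes might be separable without data.

## 4. The propagation time

The time $s$ plays the role of the regularization parameter in [1]. Both $s$ and $A$ can be chosen without evaluating $D$. Consider

$$
\Gamma(s)=\inf_{A,v,w}\ \max_{1\le k\le b}\ \sum_xK_1(k,x)\sum_z\frac{(A(x,z)-v(z))^2}{w(z)}, \tag{9}
$$

where $\|K_s-A\|\le3/4$, the vector $v$ is arbitrary, and $w$ is a strictly positive probability vector. This is a convex program in $O(b^2)$ variables.

By Lemma 1(a), maximizing over the rows of $K_1$ is the same as maximizing over $\pi\in\Pi$. Suppose a feasible point has objective at most $5ns^2$. Then (4) and the Cauchy–Schwarz inequality give

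$$
\sup_{\pi\in\Pi}\mathbb E\|\hat\pi-\pi\|\le8s+4\sqrt5\,s\le17s. \tag{10}
$$

**Lemma 3.** *For $0<s\le1$, $\Gamma(s)\le4D(s)$.*

*Proof.* See Appendix B. □

**Corollary 1 (Near-Minimax Design).** *For $s=1/2,1/4,\dots$, find a feasible point of (9) whose objective is within $ns^2$ of the infimum. Stop when that objective first exceeds $5ns^2$. Use the propagated histogram from the preceding step, or the ordinary histogram if there was no preceding step. At most $\log_2(34/R_n)$ programs are solved. In the setting of Theorem 1, the resulting plug-in classifier has worst-case expected excess error at most $2^{27}\ell(R_n/17)\,R_n$.*

*Proof.* Each successful step gives $R_n\le17s$ by (10). Since $R_n>0$ by (7), the search stops at some $s'$. The classifier has expected excess error at most $34s'$, so $s'\ge R_n/34$. At the stopping step $\Gamma(s')>4ns'^2$, and hence $D(s')>ns'^2$. Now (8) gives $s'\le2^{21}\ell(R_n/17)R_n$. □

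## 5. Performance assessment for networks with few slow modes

**Corollary 2 (Few Slow Modes).** *Let $M=(1-\gamma)P_0$. Suppose that $\|P_0^{\,t}-F\|\le1/4$ for some integer $t\ge1$ and some matrix $F$ of rank at most $k$. Then*

$$
R_n\le R_n^{\rm lin}\le128\gamma t+7\sqrt{k/n}.
$$

*Proof.* Put $s=16\gamma t$. We may assume $s\le1$, since the bound is otherwise trivial. The terms $i<t$ in (2) have total weight at most $1/16$. Therefore

$$
F'=F\sum_{i\ge t}p_s(1-p_s)^iP_0^{\,i-t}
$$

has rank at most $k$ and satisfies $\|K_s-F'\|\le5/16<1/3$. For states and sets as in the definition of $m(s)$, the matrix $(F'(x_i,S_j))_{i,j}$ is strictly diagonally dominant, and so is invertible. Thus $m(s)\le k$, and Theorem 3(a) applies. □

For a comparison with RML, take $N$ binary genes. Let $P_0$ preserve the first gene and redraw the others uniformly. This matrix has rank two, so the propagated histogram has expected excess error at most $128\gamma+10/\sqrt n$, whatever the value of $N$.

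Now let $\pi^y\in\Pi$ be uniform on the states whose first gene equals $y$. The Bayes error is zero. An RML classifier with a common, strictly positive class average gives all unobserved states the same label, however its regularization parameters are tuned. Its error is therefore at least $1/2-n2^{-N}$. For small $\gamma$, reducing the knowledge to the class average increases the required sample size exponentially in $N$.

## 6. Conclusion

When two phenotypes share lower bounds on their transition probabilities, the difficulty of steady-state classification is governed by how much the known dynamics remember. Propagating the histogram through those dynamics is minimax up to a doubly logarithmic factor, and that factor is exactly the worst-case price of linear estimation.

The upper bounds also hold for any narrower class of networks dominating $M$. The lower bounds use the freedom of unexplained transitions to reach any state. Restricted transitions and unobserved genes require a separate analysis. The design in Section 4 works with $b\times b$ matrices, so its size is exponential in the number of genes.

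## Appendix A. Proof of Lemmas 1 and 2

**Lemma 1(a).** For $x\ne z$ we have $L(x,z)=M(x,z)h(z)\ge0$, and $L\mathbf 1=0$. Thus $L$ is a generator, and $K_s=\int_0^\infty s^{-1}e^{-t/s}e^{tL}dt$ is stochastic.

Every $\pi\in\Pi$ satisfies $\pi\ge\pi M$. Conversely, let $\pi$ be a probability vector with $w=\pi-\pi M\ge0$. Then $w\ne0$ because $I-M$ is invertible. The matrix $P=M+(\mathbf 1-M\mathbf 1)w/\|w\|$ is stochastic and fixes $\pi$, so $\pi\in\Pi$. Finally, $\pi(I-L)=(\pi-\pi M)\operatorname{diag}(h)$ has sum one. Hence $\pi\in\Pi$ exactly when $\nu=\pi(I-L)$ is a probability vector.

**Lemma 1(b).** With this $\nu$, we have $\pi L=\pi-\nu$ and $\pi(I-sL)=(1-s)\pi+s\nu$. These identities give the first two claims. Multiplying the second by $K_s$ gives the third.

**Lemma 1(c).** The claims about rows and combinations are immediate. The defining inequality reads

$$
(1-sL(z,z))\mu(z)\ge s\sum_{x\ne z}\mu(x)L(x,z).
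$$

To verify it for a minimum at $z$, use the inequality for whichever vector is smaller at $z$. If $\mu$ is $s$-excessive, then $\|\mu(I-sL)\|=\|\mu\|$. The norm bound follows from $I-L=s^{-1}(I-sL)-(s^{-1}-1)I$. □

**Lemma 2.** Put $B=K_s-A$. Then $\|(I-B)^{-1}\|\le4$ and $\hat\pi=uA(I-B)^{-1}$. Since $K_s-I=sLK_s$,

$$
\hat\pi-\pi=\big[(u-\pi)A+s\pi LK_s\big](I-B)^{-1}.
$$

Bounding each coordinate by its standard deviation gives, for any matrix $A$,

$$
\mathbb E\|(u-\pi)A\|\le n^{-1/2}\sum_z\Big(\sum_x\pi(x)(A(x,z)-v(z))^2\Big)^{1/2}. \tag{A.1}
$$

This proves (4). □

**Existence of $\rho_n$.** The average $\pi$ of the rows of $K_1$ is a strictly positive member of $\Pi$. Choose $x$ with $\pi(x)\le1/2$. For small $s$ we have $K_s(x,x)\ge3/4$, so (6) forces $\lambda(x)\sigma(x)\ge\pi(x)/8$. Thus $D(s)>ns^2$ for all sufficiently small $s$.

## Appendix B. Proof of Lemma 3 and the upper bound in Theorem 1

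In this appendix and the next, for fixed $s$ and $\pi\in\Pi$, write

$$
K=K_s,\qquad H_x=(K_x-\pi)_+,\qquad N_x=(\pi-K_x)_+,\qquad \eta_x=\|H_x\|=\|N_x\|\le1.
$$

Condition (6) becomes $\sum_z(\pi(x)H(x,z)-\lambda(x)\sigma(z))_+\le\pi(x)/8$.

The function $\sum_{x,z}\pi(x)(A(x,z)-v(z))^2/w(z)$ is continuous, convex in $(A,v,w)$, and linear in $\pi$. The set $\Pi$ is compact and convex. Sion's minimax theorem [19], followed by minimization over $w$, gives

$$
\sqrt{\Gamma(s)}=\sup_{\pi\in\Pi}\ \inf_{A,v}\ \sum_z\|A(\cdot,z)-v(z)\|_{L^2(\pi)}. \tag{B.1}
$$

Fix $\pi$ and an admissible pair. Put $F_x=H_x\wedge(\lambda(x)\sigma/\pi(x))$ if $\pi(x)>0$, and $F_x=H_x$ otherwise. Then $\|H_x-F_x\|\le1/8$. Take $v=\pi$ and $A_x=\pi+F_x-\|F_x\|\pi$, so that

$$
K_x-A_x=(H_x-F_x)-(N_x-\eta_x\pi)-(\eta_x-\|F_x\|)\pi.
$$

We can write $N_x(z)=f(z)\pi(z)$ with $0\le f\le1$. The middle term therefore has norm $\mathbb E_\pi|f-\mathbb E_\pi f|\le1/2$. Each other term has norm at most $1/8$, so $A$ is feasible.

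Also, $\pi(x)F(x,z)^2\le\lambda(x)\sigma(z)H(x,z)$. The Minkowski and Cauchy–Schwarz inequalities now give

$$
\sum_z\|A(\cdot,z)-\pi(z)\|_{L^2(\pi)}
\le2\sum_z\|F(\cdot,z)\|_{L^2(\pi)}
\le2\sum_z\sqrt{\sigma(z)(\lambda H)(z)}
\le2\sqrt{\|\lambda\|\|\sigma\|}.
$$

Together with (B.1), this proves Lemma 3.

If $\rho_n\le1/2$, then $\Gamma(\rho_n)\le4n\rho_n^2$, and (10) gives $R_n^{\rm lin}\le17\rho_n$. If $\rho_n=1$, use $\|u-\pi\|\le2$. □

## Appendix C. Proof of the lower bound in Theorem 1

### C.1. A hypercube inside the uncertainty class

**Lemma 4.** *Let $\pi\in\Pi$, and let $\phi_1,\dots,\phi_k$ be vectors with zero sum such that $\sum_i\|\phi_i(I-L)\|\le1/2$. Suppose that each $\phi_i$ satisfies*

$$
\|\phi_i\|\le\frac1{8n}\qquad\text{or}\qquad\sum_z\frac{\phi_i(z)^2}{\pi(z)}\le\frac1{8n}, \tag{C.1}
$$

*where $0/0=0$. Then $R_n\ge Y/8$, where*

$$
Y=\sum_z\sum_i\Big(|\phi_i(z)|-\sum_{i'\ne i}|\phi_{i'}(z)|\Big)_+ .
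$$

*Proof.* Put $\nu=\pi(I-L)$ and $\omega=\sum_i|\phi_i(I-L)|$. For $\zeta\in\{\pm1\}^k$, define

$$
\pi^0=\big((1-\|\omega\|)\nu+\omega\big)K_1,\qquad \pi^1_\zeta=\pi^0+\sum_i\zeta_i\phi_i .
$$

Multiplying either vector by $I-L$ gives a probability vector that dominates $\nu/2$. Hence both belong to $\Pi$ and dominate $\pi/2$.

If $\zeta$ and $\zeta'$ differ only in coordinate $i$, then

$$
\sum_z\Big(\sqrt{\pi^1_\zeta(z)}-\sqrt{\pi^1_{\zeta'}(z)}\Big)^2
\le\min\Big\{2\|\phi_i\|,\ 2\sum_z\frac{\phi_i(z)^2}{\pi(z)}\Big\}\le\frac1{4n}.
$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The two laws of the training data are therefore within total variation $1/2$. For uniform $\zeta$, any guess of $\zeta_i$ is wrong with probability at least $1/4$.

For each $z$, at most one index $i$ contributes to $Y$. If one does, $\zeta_i$ determines the Bayes label at $z$, and a wrong label costs at least half of that contribution. Summing over $z$ proves the lemma. □

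### C.2. A self-consistent weighting

Assume $s\le1/2$ and $D(s)>ns^2$. Choose $\pi\in\Pi$ for which no pair with $\|\lambda\|\|\sigma\|\le ns^2$ is admissible. Put $\Lambda=s\sqrt{n/2}$. For $\lambda\ge0$ with $\|\lambda\|=\Lambda$, define

$$
\sigma=\lambda H+\Lambda\pi,\qquad
g_\lambda(x)=\Big[\sum_z\big(\pi(x)H(x,z)-\lambda(x)\sigma(z)\big)_+-\frac{\pi(x)}8\Big]_+ .
$$

Since $\|\sigma\|\le2\Lambda$, the pair $(\lambda,\sigma)$ is not admissible, and so $g_\lambda\ne0$. By Brouwer's theorem, the continuous map $\lambda\mapsto\Lambda g_\lambda/\|g_\lambda\|$ has a fixed point. Fix this $\lambda$ and its $\sigma$.

Whenever $\lambda(x)>0$, we have $g_\lambda(x)>0$ and therefore $\pi(x)>0$. With $t(x)=\lambda(x)/\pi(x)$, it follows that

$$
\sum_{z:\,H(x,z)>t(x)\sigma(z)}H(x,z)>\frac18. \tag{C.2}
$$

### C.3. Selection of a range of heights

Define the measure $Q(x,z)=\lambda(x)H(x,z)/\Lambda$. Lemma 1(b) gives $\pi H\le\pi K\le2\pi$. In particular, $\pi(z)$ and $\sigma(z)$ are positive on the support of $Q$. On that support, put

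$$
\iota(x,z)=\frac{H(x,z)}{t(x)\sigma(z)},\qquad \kappa(x,z)=\frac{\sigma(z)}{t(x)\pi(z)}.
$$

By (C.2), $Q(\iota>1)>1/8$. Next,

$$
\sum_{x,z}Q(x,z)\kappa(x,z)\le\frac1\Lambda\sum_{z:\,\pi(z)>0}\frac{(\pi H)(z)\sigma(z)}{\pi(z)}\le4,
$$

so $Q(\kappa>128)\le1/32$. Finally,

$$
Q\big(t(x)<\Lambda/32\big)\le\sum_{x:\,0<t(x)<\Lambda/32}\frac{\pi(x)t(x)}\Lambda\le\frac1{32}.
$$

The pairs with $\iota>1$, $\kappa\le128$ and $t(x)\ge\Lambda/32$ therefore have $Q$-mass at least $1/16$.

Let $r_j=2^{2^j-1}$, so that $r_0=1$ and $r_{j+1}=2r_j^2$. Put $J=\lceil\log_2\log_2(2/s)\rceil$. Then $r_J\ge1/s$ and $J+1\le\ell(2s)$. Divide the pairs just described according to whether $\iota$ lies in $(r_j,r_{j+1}]$, for $0\le j<J$, or in $(r_J,\infty)$, for $j=J$. One of these sets, $\mathcal E$, has

$$
p:=Q(\mathcal E)\ge\frac1{16\,\ell(2s)}. \tag{C.3}
$$

Fix its index $j$, write $r=r_j$, and let $\mathcal X$ be the set of first coordinates of pairs in $\mathcal E$.

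### C.4. Truncated perturbations

For $x\in\mathcal X$, put $T_x=256r^2t(x)^2$ and

$$
\beta_x=\begin{cases}H_x\wedge T_x\pi,&j<J,\\ H_x,&j=J,\end{cases}
\qquad\theta_x=\beta_x-\frac{\|\beta_x\|}{\eta_x}N_x .
$$

Here $\eta_x>0$ by (C.2). These vectors have four properties.

(i) The vector $\theta_x$ has zero sum, $\|\theta_x\|\le2$, and $|\theta_x|\le H_x+\pi$.

(ii) If $(x,z)\in\mathcal E$, then $\theta_x(z)=H(x,z)$. Indeed, $N_x(z)=0$, and for $j<J$ we have $H(x,z)=\iota\kappa\,t(x)^2\pi(z)\le T_x\pi(z)$.

(iii) If $j<J$, then $\sum_z\theta_x(z)^2/\pi(z)\le T_x\|\beta_x\|+\|\beta_x\|\le2T_x$. This uses the disjoint supports of $\beta_x$ and $N_x$, the bound $N_x\le\pi$, and $\|\beta_x\|\le\min\{\eta_x,T_x\}$.

(iv) We have $\|\theta_x(I-L)\|\le8/s$. To see this, write

$$
\beta_x=\big(K_x\wedge(1+T_x)\pi\big)-(K_x\wedge\pi),\qquad N_x=\pi-(K_x\wedge\pi),
$$

replacing the first minimum by $K_x$ when $j=J$. Each of the four terms is $s$-excessive and has mass at most one. Lemma 1(c) gives the bound.

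### C.5. Random selection

Let $\alpha=2^{-10}$, and for $x\in\mathcal X$ define

$$
q(x)=\frac{\lambda(x)t(x)r}4,\qquad a(x)=\frac{\alpha}{t(x)r\sqrt n},\qquad \tau=\frac{\alpha\Lambda}{4\sqrt n}=\frac{\alpha s}{4\sqrt2}.
$$

Thus $q(x)a(x)=\tau\lambda(x)/\Lambda$. Form a list $x_1,\dots,x_k$ in which the states $x\in\mathcal X$ occur independent Poisson numbers of times, with means $q(x)$. Put $\phi_i=a(x_i)\theta_{x_i}$.

Every $\phi_i$ satisfies (C.1). For $j<J$, property (iii) gives $\sum_z\phi_i(z)^2/\pi(z)\le512\alpha^2/n<1/(8n)$. For $j=J$, the bounds $t(x)\ge\Lambda/32$ and $r\ge1/s$ give $\|\phi_i\|\le64\sqrt2\,\alpha/n<1/(8n)$.

Let $S(z)=\sum_i|\phi_i(z)|$. By (i), for $(x,z)\in\mathcal E$,

$$
\mathbb ES(z)\le\frac\tau\Lambda\big((\lambda H)(z)+\Lambda\pi(z)\big)=\frac{\alpha\sigma(z)}{4\sqrt n}\le\frac14a(x)H(x,z),
$$

where the last step uses $\iota>r$. A Poisson variable $\xi$ with mean $q$ satisfies $\mathbb E[\xi f(\xi-1)]=q\,\mathbb Ef(\xi)$. Applying this identity to each count and then using (ii), we obtain

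$$
\mathbb EY=\sum_{x\in\mathcal X}\sum_zq(x)\,\mathbb E\big(a(x)|\theta_x(z)|-S(z)\big)_+
\ge\frac34\sum_{(x,z)\in\mathcal E}q(x)a(x)H(x,z)=\frac34\tau p.
$$

The total amplitude $Z=\sum_ia(x_i)$ has mean at most $\tau$. Consequently, some realization satisfies $Y\ge\frac38p(Z+\tau)$. Fix it, and multiply every $\phi_i$ by $\tau/(Z+\tau)$. Condition (C.1) is preserved, and now $Y\ge\frac38p\tau$. By (iv), $\sum_i\|\phi_i(I-L)\|\le8\tau/s<1/2$. Lemma 4 and (C.3) yield

$$
R_n\ge\frac{3p\tau}{64}\ge\frac{2^{-21}s}{\ell(2s)}.
$$

This is (8). Taking $s=\rho_n/2$ gives the lower bound in (7). □

## Appendix D. Proof of Theorem 2

### D.1. The network

Let $g$ be a large integer. The state space consists of disjoint layers $X_0,\dots,X_g$, with sizes $b_0=2^{g^3}$ and $b_j=b_{j-1}^3$. Let $U_j$ be uniform on $X_j$, and let $U$ be the average of the $U_j$. From every state of $X_0$, the chain $P_0$ moves to a draw from $U_g$.

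For $j\ge1$, put $q=b_{j-1}$ and $d_j=\lceil32\ln q\rceil$. Identify $X_{j-1}$ with $\mathbb Z_q$ and $X_j$ with $\mathbb Z_q\times\{1,\dots,q^2\}$. Choose independent uniform elements $\chi_i(w)\in\mathbb Z_q$, for $i\le d_j$ and $w\le q^2$. For $f:\mathbb Z_q\to\{\pm1\}$, call $w$ *bad* if

$$
\Big|d_j^{-1}\sum_if(\chi_i(w))-U_{j-1}f\Big|>\frac12.
$$

By Hoeffding's inequality, this has probability at most $2e^{-d_j/8}\le2q^{-4}$, independently over $w$. The probability that some $f$ has at least $q$ bad values is at most $2^q(q^2)^q(2q^{-4})^q<1$. Fix a choice for which no $f$ does.

From $(a,w)\in X_j$, let $P_0$ move to $a+\chi_i(w)\in X_{j-1}$, with $i$ uniform. Then $U_jP_0=U_{j-1}$, so $UP_0=U$. Applying the preceding property to the translates of $f$ shows that

$$
B_{j,f}=\{x\in X_j:\ |(P_0f)(x)-U_{j-1}f|>1/2\}\quad\text{satisfies}\quad U_j(B_{j,f})\le1/b_{j-1}. \tag{D.1}
$$

Finally, put $b=\sum_jb_j$, $\gamma=b^{-2}$, $M=(1-\gamma)P_0$ and $n=g^4/\gamma^2$.

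### D.2. A nonlinear estimator

Let $\mathcal T$ consist of the indicators of the layers and all the functions

$$
\varphi_{j,f}=(P_0f-U_{j-1}f)\,\mathrm I_{B_{j,f}}.
$$

Let $\tilde\pi$ minimize $\max_{\varphi\in\mathcal T}|(u-\pi')\varphi|$ over $\pi'\in\Pi$. For the true $\pi\in\Pi$, put $\Delta=\max_{\varphi\in\mathcal T}|(u-\pi)\varphi|$.

By (2), $\pi=\gamma\sum_i(1-\gamma)^i\nu P_0^{\,i}$ for some probability vector $\nu$. For $i>g$, the vector $\nu P_0^{\,i}$ is a mixture of the $U_j$. Hence (D.1) gives

$$
\pi(B_{j,f})\le1/b_{j-1}+(g+1)\gamma\le2/b_{j-1}.
$$

We use the following consequence of Bernstein's inequality [20, Chapter 2]. For $k$ functions bounded by 2, with second moments at most $v$,

$$
\mathbb E\max_\varphi|(u-\pi)\varphi|\le C\Big(\sqrt{v\ln(2k)/n}+\ln(2k)/n\Big).
$$

In layer $j$, take $k=2^{b_{j-1}}$ and $v=8/b_{j-1}$. Since $b\le\sqrt n$, the bound is $C/\sqrt n$. Summing over the layers and their indicators gives $\mathbb E\Delta\le Cg/\sqrt n$.

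Let $e=\tilde\pi-\pi$, and let $e_j$ be its restriction to $X_j$. We have $|e\varphi|\le2\Delta$ for all $\varphi\in\mathcal T$. Thus $\|e_0P_0\|=|e(X_0)|\le2\Delta$, and for $j\ge1$,

$$
\|e_jP_0\|=\max_fe_jP_0f\le|e(X_j)|+\max_f|e\varphi_{j,f}|+\tfrac12\|e_j\|\le4\Delta+\tfrac12\|e_j\|.
$$

Since $\tilde\pi,\pi\in\Pi$, we also have $\|e-(1-\gamma)eP_0\|\le2\gamma$. Therefore $\|e\|\le\frac12\|e\|+4(g+1)\Delta+2\gamma$, and

$$
R_n^{\rm est}\le4\gamma+Cg^2/\sqrt n\le C\gamma. \tag{D.2}
$$

### D.3. Linear estimators

Suppose that $uW$ has worst-case risk $\bar R$. By Jensen's inequality, $\|\pi(I-W)\|\le\bar R$ for all $\pi\in\Pi$. Applying this to the rows of $K_1$ gives

$$
\|\mu(I-W)\|\le\bar R\,\|\mu(I-L)\|\quad\text{for every vector }\mu. \tag{D.3}
$$

Also $U\in\Pi$, so $\mathbb E\|(u-U)W\|\le2\bar R$ when the sample is drawn from $U$.

Put $s=g\gamma/4$ and $n'=\lceil ns^2\rceil=\lceil g^6/16\rceil$. Let $u'$ be the histogram of $n'$ independent draws from $U$, and put $\mu=u'K_s-U$.

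We first bound $\mathbb E\|\mu\|$ from below. Call a state a *descendant* of $x\in X_j$ if it can be reached from $x$ in at most $j$ steps. Each layer contains at most $d_1\cdots d_g=e^{O(g^2)}$ descendants of $x$. The descendants of all $n'$ sample points therefore have $U$-measure at most $n'e^{O(g^2)}/b_0=o(1)$.

A sample point lies in a layer $j\ge g/2$ with probability at least $1/2$. The kernel $K_s$ takes at most $g/4$ steps on average. By Markov's inequality, it sends such a point to a descendant with probability at least $1/2$. Hence

$$
\mathbb E\|\mu\|\ge\tfrac14-o(1)\ge\tfrac15. \tag{D.4}
$$

We next bound the same quantity in terms of $\bar R$. Lemma 1(c) and (D.3) give $\|\mu(I-W)\|\le4\bar R/s$. Moving each sample point independently by $K_s$ produces another independent sample from $U$. Jensen's inequality therefore gives $\mathbb E\|\mu W\|\le\mathbb E\|(u'-U)W\|$.

For independent, identically distributed, centered variables $Z_1,\dots,Z_r$, symmetrization and Khintchine's inequality give

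$$
\mathbb E\Big|\sum_iZ_i\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_iZ_i^2\Big)^{1/2}\ge\frac{\sqrt r}{2\sqrt2}\,\mathbb E|Z_1|.
$$

Apply this in each coordinate to $r=\lfloor n/n'\rfloor\ge n/(2n')$ blocks of $n'$ observations. Adding the remaining independent centered terms cannot decrease the expected absolute value. It follows that

$$
\mathbb E\|(u'-U)W\|\le4\sqrt{n/n'}\ \mathbb E\|(u-U)W\|\le8\bar R/s.
$$

Thus (D.4) implies $1/5\le12\bar R/s$, and so $R_n^{\rm lin}\ge g\gamma/240$. By (D.2), $R_n^{\rm lin}\ge cgR_n^{\rm est}$.

The upper bound in (7) gives $\rho_n\ge c\gamma$, so $\ell(\rho_n)=O(\log\log b)=O(g)$. The lower bound in (7), together with (D.2), gives $\rho_n\to0$ as $g\to\infty$. □

## Appendix E. Proof of Theorem 3

Write $K=K_s$ and $m=m(s)$.

**Part (a).** We need $\sigma\ge0$ of mass $3m$ with $\|K_x\wedge\sigma\|\ge1/4$ for every $x$. Suppose there is none. Then, for each probability vector $\mu$, the vector

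$$
g_\mu(x)=\big(\tfrac14-\|K_x\wedge3m\,\mu K\|\big)_+
$$

is nonzero. Let $\mu$ be a Brouwer fixed point of $\mu\mapsto g_\mu/\|g_\mu\|$. For $x$ in its support, the set $E_x=\{z:K(x,z)>3m(\mu K)(z)\}$ satisfies

$$
K(x,E_x)>\tfrac34,\qquad(\mu K)(E_x)<\frac1{12m}.
$$

Choose $x_1,x_2,\dots$ from this support for as long as possible, subject to $K(x_i,S_i)\ge2/3$, where $S_i=E_{x_i}\setminus\bigcup_{i'<i}S_{i'}$. The process stops after at most $m$ choices. Hence $S=\bigcup_iS_i$ has $(\mu K)(S)<1/12$. By maximality, every $x$ in the support has $K(x,S)>3/4-2/3=1/12$. Averaging over $\mu$ gives a contradiction.

For the resulting matrix $A$,

$$
\sum_z\Big(\sum_x\pi(x)A(x,z)^2\Big)^{1/2}\le\sum_z\sqrt{\sigma(z)(\pi A)(z)}\le\sqrt{3m}. \tag{E.1}
$$

Lemma 2 with $v=0$ completes the proof, since $4\sqrt3<7$.

**Part (b).** Put $B=K-A\ge0$. Then $K^j=B^j+\sum_{i<j}B^iAK^{j-1-i}$. The rows of $B^iA$ are nonnegative, are dominated by $(3/4)^i\sigma$, and have mass at most $(3/4)^i$. By (A.1) and the calculation in (E.1),

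$$
\mathbb E\|(u-\pi)B^iA\|\le(3/4)^i\sqrt{3m/n}.
$$

Sum over $i$, and use $\|(u-\pi)B^j\|\le2(3/4)^j$ and $\|\pi K^j-\pi\|\le js\|\pi L\|$.

**Part (c).** The upper bound follows from (a) with $s=\delta/16$. For the lower bound, take $s=100\delta$. We may assume $m\ge2$. Put $m'=2\lfloor m/2\rfloor$, take states and sets as in the definition of $m(s)$, and define

$$
a=\min\Big\{\frac s{4m'},\frac1{16n}\Big\},\qquad \phi_i=a\big(K_{x_{2i-1}}-K_{x_{2i}}\big),\quad i\le m'/2.
$$

By Lemma 1(c), these vectors satisfy the hypotheses of Lemma 4 for any $\pi\in\Pi$. Moreover,

$$
Y\ge a\sum_{k\le m'}\Big(K(x_k,S_k)-\sum_{k'\le m',\,k'\ne k}K(x_{k'},S_k)\Big)\ge\frac{am'}3.
$$

Therefore $R_n\ge\min\{s/96,\ (m-1)/(384n)\}$. Since $s/96>\delta$, the inequality $R_n\le\delta$ forces $n\ge(m-1)/(384\delta)$. □
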